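# Short Proofs for Sampling Ripple Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Kulesza, Wang, and Yu (2026) showed that three discrete noise distributions for pure differential privacy can be sampled in polynomial time: the ripple mechanisms for sum, for count, and for vote with an enlarged sensitivity set. We give short elementary proofs of all three results. Sum and count reduce to one recurrence on words, and vote needs only rejection sampling from a box. With unit-cost real operations, in dimension $d$ and with contribution bound $k\le d$, our exact samplers take time $O(d^2+dk^3)$ for sum and count and expected time $O(d^2)$ for vote. These bounds improve the original ones and do not depend on the privacy parameter.

## 1. Introduction

A statistic can be released with pure differential privacy (Dwork et al., 2006) by adding noise whose distribution changes little when shifted by one record's contribution. The $K$-norm mechanism (Hardt and Talwar, 2010) fits continuous noise to the set of possible contributions. For integer statistics, the *ripple mechanism* of Joseph, Kulesza, Wang, and Yu (2026), henceforth JKWY, plays the same role. It gives a lattice point mass proportional to $e^{-\varepsilon n}$, where $n$ is the fewest signed contributions that add up to that point.

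The main results of JKWY are efficient samplers for three such distributions. Each sampler computes the normalizing constant, visits the levels $n=0,1,2,\dots$ until a coin flip selects one, and draws a uniform point of that level. This requires exact level sizes and a closed form for their generating function, and most of the proof goes into obtaining and using these counts.

We show that the levels need not be counted or searched.

### 1.1. Contributions

In each problem, the statistic is the sum of the records. Fix $1\le k\le d$.

1. **Sum.** The records are the vectors in $\{-1,0,1\}^d$ of support size at most $k$.
2. **Count.** The records are the nonnegative Sum records.
3. **Vote.** The records are the rearrangements of $(0,1,\dots,d-1)$.

We sample the same mechanisms as JKWY, namely $\mathcal R_{\rm SUM}$, $\mathcal R_{\rm COUNT}$, and $\mathcal R'_{\rm VOTE}$. The prime indicates that the Vote mechanism protects every lattice point in the convex hull of the records. The following theorems hold for every $\varepsilon>0$, with absolute implied constants, in the unit-cost model of Section 2.

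**Theorem 1 (Section 4)** *There is an exact sampler for $\mathcal R_{\rm SUM}$ with runtime $O(d^2+dk^3)$.*

**Theorem 2 (Section 5)** *There is an exact sampler for $\mathcal R_{\rm COUNT}$ with runtime $O(d^2+dk^3)$.*

**Theorem 3 (Section 6)** *There is an exact sampler for $\mathcal R'_{\rm VOTE}$ with expected runtime $O(d^2)$.*

Since $k\le d$, these imply Theorems 1–3 of JKWY, whose expected runtimes for constant $\varepsilon$ are $O(d^3k^2)$, $O(d^4k^2)$, and $O(d^2\log d)$. The only theorems we import are Hall's marriage theorem and the separation of a point from a polytope by a hyperplane.

Section 7, which is independent of the samplers, briefly reproves JKWY's two positive optimality results under their hypotheses.

### 1.2. Related Work

We know of no proof of these sampling theorems other than that of JKWY. The table compares the ingredients.

| Task | JKWY | This paper |
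|---|---|---|
| Choosing the scale | Z-transforms, reservoir sampling, a hitting-time bound | Independent geometric variables |
| Sum and Count | $h^*$-polynomials of hypersimplices (Han and Josuat-Vergès, 2016), a recurrence for descents and inverse descents (Li and Liu, 2022), composition tables for each level | One bijection and one insertion recurrence |
| Vote | Zonotope decompositions, minors, forest enumeration by FFT, Eulerian numbers, Prüfer codes | Rejection from a box |

Several of our steps have close precedents. Lemmas 6 and 12 are in substance Lemmas 15 and 32 of JKWY, who also split vectors by their signs. We reprove them using the wrap-around rule of McNaughton (1959). The auxiliary radius in Section 3.1 is a discrete version of the Gamma radius of Hardt and Talwar (2010).

Joseph and Yu (2024) sample the *continuous* Sum ball by building a permutation through insertions and applying a map of Stanley (1977). Our Sum sampler adapts that plan to words with repeated letters. Counting such words by runs is Simon Newcomb's problem (see Dillon and Roselle, 1969), and inserting the largest letter is a standard approach to it.

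For Vote, Joseph and Yu (2024) already use the fact that the two signed permutohedra are translates. They also prove that rejection from an enclosing $\ell_p$ ball takes exponential time. Our box avoids this obstacle by enclosing only one permutohedron, in $d-1$ coordinates. Lemma 13 is classical (Rado, 1952; Landau, 1953), and we use the matching argument of Bang and Sharp (1979). The bound in Lemma 14 also follows from known lattice point counts. Our direct proof uses shift classes as in Konvalinka et al. (2021), together with the calculation that identifies the permutohedron as a Voronoi cell (Conway and Sloane, 1999, Chapter 21). Our contribution is to show that these elementary tools suffice for the ripple samplers.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$, and let $\mathbf 1$ be the all-ones vector. Set
$$q=e^{-\varepsilon},\qquad \theta=\frac{q}{1-q}.$$

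If the records come from a finite set $\mathcal X\subset\mathbb Z^d$, the *sensitivity set* of their sum is $S=\mathcal X\cup-\mathcal X$. Adding independent noise with mass function $f$ is $\varepsilon$-differentially private ($\varepsilon$-DP) exactly when
$$f(v)\ge q f(u)\quad\text{whenever } v-u\in S. \tag{1}$$

Like JKWY, we count operations rather than bits. Real arithmetic, comparison, floor, exponential, logarithm, and a uniform draw $U\in(0,1)$ each cost one unit. Drawing from $m$ listed weights, or drawing a uniform subset of $[m]$ of a given size, therefore takes time $O(m)$. The *geometric variable* $\lfloor \ln U/\ln q\rfloor$, which equals $i\in\mathbb N$ with probability $(1-q)q^i$, takes time $O(1)$.

## 3. Ripple Mechanisms

**Definition 4 (JKWY)** *Let $S=-S$ be a finite subset of $\mathbb Z^d$. Let $A_n$ be the set of sums of exactly $n$ elements of $S$, with repetition allowed and $A_0=\{0\}$. The* level *of $x$ is $g(x)=\min\{n:x\in A_n\}$, and $L_n=\{x:g(x)=n\}$. The* ripple mechanism *adds noise with mass proportional to $q^{g(x)}$ on $\bigcup_n A_n$.*

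The total mass is finite because $|A_n|$ grows at most polynomially. Condition (1) holds because a step in $S$ changes $g$ by at most one.

### 3.1. Sampling

We sample a pair $(n,x)$ with $x\in A_n$, with probability proportional to $q^n$, and then discard the radius $n$. In our problems, the radii compatible with $x$ form a progression $g(x)+c\mathbb N$, where $c=1$ for Sum and $c=2$ for Vote. Count will reuse the Sum subroutine. Since
$$\sum_{n\in g(x)+c\mathbb N}q^n=\frac{q^{g(x)}}{1-q^c}, \tag{2}$$
the point $x$ has the right distribution. All radii come from the following lemma, proved in Section 8.

**Lemma 5** *Fix $j\ge0$, and give weight $q^n$ to each pair $(n,V)$ with $n\in\mathbb N$, $V\subseteq[n]$, and $|V|=j$. The total weight is*
$$\sum_{n\ge0}\binom nj q^n=\frac{\theta^j}{1-q},$$
*and a pair can be drawn in proportion to its weight in time $O(j+1)$.*

## 4. Sum Ripple Mechanism

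Proofs of the lemmas in this section are in Section 9.

### 4.1. From Vectors to Words

For an integer vector $x$ of any length, define
$$h(x)=\max\big(\|x\|_\infty,\ \lceil\|x\|_1/k\rceil\big),$$
with $h=0$ for the empty vector.

**Lemma 6** *Every $x\in\mathbb N^d$ is a sum of $h(x)$ Count records. The level function for Sum is $h$.*

Signs and zero coordinates do not affect $h$, so we concentrate on positive vectors.

**Definition 7** *For $0\le s\le d$, let $W_s=\sum_{x\in\mathbb Z_{>0}^s}q^{h(x)}$, and let $\mu_s$ be the distribution on $\mathbb Z_{>0}^s$ with mass $q^{h(x)}/W_s$.*

We encode a positive vector by its partial sums modulo $n$. A *run* of a word is a maximal strictly increasing block of consecutive entries. An *ascent* is an adjacent pair that strictly increases.

**Lemma 8** *For $n,s\ge0$, the formula*
$$x_i=y_i-y_{i-1}+n\cdot\mathbb 1[y_i\le y_{i-1}],\qquad y_0=0, \tag{3}$$
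*defines a bijection from the words $y\in[n]^s$ with at most $k$ runs onto $\{x\in\mathbb Z_{>0}^s:h(x)\le n\}$.*

### 4.2. Sampling Words

The number of runs depends only on the relative order of the letters, and there are finitely many such orders.

**Definition 9** *A* pattern *is a word $w$ whose set of letters is $[j]$ for some $j=j(w)\ge0$. Its* weight *is $\theta^{j(w)}$. It has* type *$(r,a)$ if it has $r$ runs and $a$ ascents, and hence length $r+a$. Let $F(r,a)$ be the total weight of the patterns of type $(r,a)$.*

For example, the empty word gives $F(0,0)=1$, and the patterns $11$ and $21$ give $F(2,0)=\theta+\theta^2$.

**Lemma 10** *For $(r,a)\ne(0,0)$,*
$$F(r,a)=\theta\sum_{(r',a')}\binom{r'}{a-a'}\binom{a+r-r'}{r-r'}F(r',a'), \tag{4}$$
*where the sum is over $(r',a')\in\mathbb N^2\setminus\{(r,a)\}$ with $r'\le r$ and $0\le a-a'\le r'$. In time $O(d^2+dk^3)$ we can tabulate $F$ for $r\le k$ and $r+a\le d$, and draw a pattern in proportion to its weight from any such type with $F(r,a)>0$.*

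**Algorithm 1: Positive Vector Sampler** (input $s\le d$)

1. Draw $r\in\{0,\dots,\min(k,s)\}$ in proportion to $F(r,s-r)$.
2. Draw a pattern $w$ of type $(r,s-r)$ using Lemma 10.
3. Draw $(n,V)$ using Lemma 5 with $j=j(w)$.
4. Form $y$ by replacing each letter $i$ of $w$ with the $i$th smallest element of $V$.
5. Return the vector $x$ given by (3).

**Lemma 11** *Algorithm 1 samples $\mu_s$, and $W_s=\sum_{r=0}^{\min(k,s)}F(r,s-r)$.*

### 4.3. Sampler and Runtime

By Lemma 6, the vectors with a given support of size $s$ and given signs have total weight $W_s$, and their magnitudes have conditional distribution $\mu_s$. We therefore draw $s$ in proportion to $2^s\binom dsW_s$, choose the support and signs uniformly, and fill in the magnitudes with Algorithm 1. Apart from Lemma 10, this takes time $O(d^2)$. Theorem 1 follows.

## 5. Count Ripple Mechanism

Write $x=x^+-x^-$ for the decomposition into positive and negative parts. The next lemma is proved in Section 10.

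**Lemma 12** *The level function for Count is $h(x^+)+h(x^-)$.*

The weight of $x$ thus factors as $q^{h(x^+)}q^{h(x^-)}$. Given positive and negative supports of sizes $s$ and $t$, the total weight is $W_sW_t$, and the two lists of magnitudes are independent with distributions $\mu_s$ and $\mu_t$. We draw $(s,t)$ with $s+t\le d$ in proportion to
$$\binom ds\binom{d-s}{t}W_sW_t,$$
choose disjoint supports of these sizes uniformly, and run Algorithm 1 once for each. There are $O(d^2)$ pairs $(s,t)$, so Theorem 2 follows.

## 6. Vote Ripple Mechanism

Let $\Pi$ be the *permutohedron*, the convex hull of the Vote records. Then $\mathcal R'_{\rm VOTE}$ is the ripple mechanism for $S=(\Pi\cup-\Pi)\cap\mathbb Z^d$. We assume $d\ge2$, since the noise is zero for $d=1$. Proofs of the lemmas in this section are in Section 11.

### 6.1. Describing $A_n$

Write $y(I)=\sum_{i\in I}y_i$, and define
$$Q_n=\Big\{y\in\mathbb Z^d:\ y([d])=n\tbinom d2,\ \ y(I)\ge n\tbinom{|I|}2\ \text{ for all } I\subseteq[d]\Big\}.$$
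The constraints for a singleton and its complement give $0\le y_i\le(d-1)n$ on $Q_n$.

**Lemma 13** *The set $Q_n$ equals both $n\Pi\cap\mathbb Z^d$ and the set of sums of $n$ lattice points of $\Pi$.*

Reversing a ranking shows that $-\Pi=\Pi-(d-1)\mathbf 1$. Letting $t$ count the summands taken from $-\Pi$, we get
$$A_n=\{\,y-t(d-1)\mathbf 1:\ y\in Q_n,\ t\in\{0,\dots,n\}\,\}. \tag{5}$$
These are also the lattice points of $\bigcup_t\big((n-t)\Pi+t(-\Pi)\big)$, so our description agrees with Definition 40 of JKWY.

The point in (5) has coordinate sum $(n-2t)\binom d2$. Thus $x$ determines the parity of $n$, and $(n,x)$ determines $(y,t)$. Also $A_n\subseteq A_{n+2}$, by adding a step and its negative. The radii compatible with $x$ are therefore exactly $g(x)+2\mathbb N$. By (2), it suffices to draw a triple $(n,y,t)$ from (5) with probability proportional to $q^n$.

### 6.2. Sampling From a Box

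A point of $Q_n$ is determined by its first $d-1$ coordinates, which lie in a box with
$$b(n)=\big((d-1)n+1\big)^{d-1}$$
lattice points. The key observation is that $Q_n$ fills at least a $1/d$ fraction of this box.

**Lemma 14** *For every $n\ge0$, $|Q_n|\ge b(n)/d$.*

We can then choose the radius using the size of the box, and let rejection make the correction.

**Lemma 15** *After $O(d^2)$ preprocessing, we can draw $n\in\mathbb N$ in proportion to $(n+1)b(n)q^n$ in time $O(d)$.*

**Algorithm 2: Vote Sampler**

1. Draw $n$ using Lemma 15.
2. Independently draw $t$ uniformly from $\{0,\dots,n\}$ and $y_1,\dots,y_{d-1}$ uniformly from $\{0,\dots,(d-1)n\}$.
3. Set $y_d=n\binom d2-\sum_{i<d}y_i$.
4. If $y\in Q_n$, return $y-t(d-1)\mathbf 1$. Otherwise restart from Step 1.

A trial proposes each triple with probability proportional to
$$(n+1)b(n)q^n\cdot\frac1{(n+1)b(n)}=q^n.$$
It accepts exactly the triples in (5), so the output has the required distribution.

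### 6.3. Runtime

To test $y\in Q_n$, sort $y$ and check, for each $m$, that its $m$ smallest coordinates sum to at least $n\binom m2$. By Lemma 14, the expected number of trials is at most $d$. Comparison sorting therefore already gives the $O(d^2\log d)$ bound of JKWY.

Bucket sort removes the logarithm. If $n=0$, then $y=0$ is accepted. Otherwise let $M=(d-1)n+1\ge d$, and put each $y_i$ with $i<d$ in bucket $\lfloor dy_i/M\rfloor$. A bucket covers at most $\lceil M/d\rceil\le2M/d$ values, so the expected number of pairs sharing a bucket is $O(d)$. Insertion sorting the buckets and then inserting $y_d$ takes expected time $O(d)$. Whether a trial is run depends only on earlier trials, so the total expected time is $O(d^2)$. This proves Theorem 3.

**Remark.** This argument also avoids a difficulty in the original Vote sampler. Lemma 72 and Claim 90 of JKWY use a decomposition of a zonotope into half-open parallelotopes with a common base point, but the pieces need individual translations to be disjoint. For $d=3$, the untranslated pieces for $\{e_1-e_2,\,e_2-e_3\}$ and $\{e_1-e_3\}$ both contain $e_1-e_3$. The omission does not affect their counting formulas.

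## 7. Optimality of Ripple Mechanisms

Suppose that $g$ is finite on all of $\mathbb Z^d$. The levels have the *normalized matching property* (NMP) if, for every $n\ge1$, there is a random pair $(u,v)$ with $u$ uniform on $L_{n-1}$, $v$ uniform on $L_n$, and $v-u\in S$. This is the flow in Definition 54 of JKWY, scaled to total mass one. The following results are proved in Section 12.

**Theorem 16** *If $g$ is finite on $\mathbb Z^d$ and the levels have NMP, then ripple noise minimizes $\mathbb E[g(Z)]$ among all distributions on $\mathbb Z^d$ satisfying (1).*

Theorem 56 of JKWY also assumes that the convex hull $P$ of $S$ is "well-behaved". That hypothesis gives $A_n=nP\cap\mathbb Z^d$, and it requires the norm $\|\cdot\|_P$ with unit ball $P$ to be integer-valued on $\mathbb Z^d$. Then $g=\|\cdot\|_P$ on $\mathbb Z^d$, so their theorem follows. Their Corollary 58 needs NMP only in dimension one.

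**Corollary 17** *For Sum and Count with $k=1$, the ripple mechanism minimizes expected $\ell_1$ error among $\varepsilon$-DP additive noise mechanisms on $\mathbb Z^d$.*

## 8. Proofs From Section 3

**Proof of Lemma 5.** The set $V$ cuts $[n]\setminus V$ into $j+1$ possibly empty intervals, of lengths $G_0,\dots,G_j$. This identifies the pairs $(n,V)$ with $\mathbb N^{j+1}$, and $q^n=q^j\prod_iq^{G_i}$. The total weight is therefore $q^j/(1-q)^{j+1}$, and we sample by taking the $G_i$ to be independent geometric variables. ∎

## 9. Proofs From Section 4

**Proof of Lemma 6.** Let $x\in\mathbb N^d$ be nonzero, and put $n=h(x)$. Take $x_1$ cards marked $1$, then $x_2$ cards marked $2$, and so on. Deal them in this order cyclically into $n$ piles. Since $x_i\le n$, no pile receives a mark twice. Since $\|x\|_1\le kn$, no pile receives more than $k$ cards. The indicator vectors of the piles are thus $n$ Count records with sum $x$.

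Changing coordinate signs gives $g\le h$ for Sum. Conversely, a sum of $n$ Sum records has $\ell_\infty$ norm at most $n$ and $\ell_1$ norm at most $kn$, so $h\le g$. ∎

**Proof of Lemma 8.** The cases $s=0$ and $n=0$ are immediate. Otherwise, (3) makes $x_i$ the representative of $y_i-y_{i-1}$ modulo $n$ that lies in $[n]$. This is a bijection of $[n]^s$, inverted by taking partial sums modulo $n$. If $y$ has $r$ runs, summing (3) gives
$$\|x\|_1=y_s+n(r-1).$$
As $1\le y_s\le n$, this is at most $kn$ exactly when $r\le k$. ∎

**Proof of Lemma 10.** Every nonempty pattern arises in exactly one way by inserting copies of a new largest letter into a shorter pattern. The insertion multiplies the weight by $\theta$.

A pattern of type $(r',a')$ has $r'+a'+1$ slots for insertion. Call the $r'$ slots that immediately follow a run *closing*. The other $a'+1$ slots lie at the front or inside an ascent. Placing one or more copies in a closing slot adds exactly one ascent. Placing them in any other slot leaves the number of ascents unchanged.

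To reach type $(r,a)$, we must therefore use exactly $a-a'$ closing slots, and $(a-a')+(r-r')$ copies in all. Choose those slots and put one copy in each. The remaining $r-r'$ copies may be distributed freely among the chosen slots and the nonclosing slots, which together number $a+1$. There are
$$\binom{r'}{a-a'}\binom{a+r-r'}{r-r'}$$
such insertions, which proves (4).

We compute the binomial coefficients in time $O(d^2)$ and fill the table in order of length. It has $O(dk)$ entries, each a sum of $O(k^2)$ terms.

To draw a pattern of type $(0,0)$, return the empty word. For any other type, choose $(r',a')$ in proportion to its term in (4), recursively draw a pattern of that type, and apply a uniformly random one of the insertions just counted. By induction, $w$ has probability $\theta^{j(w)}/F(r,a)$. By stars and bars, an insertion is specified by two uniform subsets of sets of size at most $d$. There are at most $d$ recursive steps, each taking time $O(k^2+d)$. ∎

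**Proof of Lemma 11.** Let $T=\sum_{r=0}^{\min(k,s)}F(r,s-r)$. The algorithm chooses $(w,n,V)$ with probability
$$\frac{\theta^{j(w)}}{T}\cdot\frac{(1-q)q^n}{\theta^{j(w)}}=\frac{(1-q)q^n}{T}.$$
A word is uniquely specified by its pattern and its set of letters. By Lemma 8, the triples $(w,n,V)$ therefore correspond bijectively to the pairs $(n,x)$ with $x\in\mathbb Z_{>0}^s$ and $n\ge h(x)$. Summing over $n$ shows that $x$ has probability $q^{h(x)}/T$. These probabilities sum to one, so $T=W_s$. ∎

## 10. Proofs From Section 5

**Proof of Lemma 12.** Applying Lemma 6 to $x^+$ and $x^-$ gives $g(x)\le h(x^+)+h(x^-)$. Conversely, suppose $x=u-v$, where $u$ and $v$ are sums of $a$ and $b$ Count records. Then $0\le x^+\le u$ and $0\le x^-\le v$ coordinatewise. Hence $h(x^+)+h(x^-)\le h(u)+h(v)\le a+b$. ∎

## 11. Proofs From Section 6

We use Hall's theorem (Hall, 1935) in the following form. A finite bipartite graph with equal sides has a perfect matching if every subset of the first side has at least as many neighbors as elements.

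**Proof of Lemma 13.** A sum of $n$ lattice points of $\Pi$ lies in $n\Pi\cap\mathbb Z^d$ by convexity. That set lies in $Q_n$, because every Vote record satisfies the linear constraints of $Q_1$. It remains to split a given $y\in Q_n$ into $n$ lattice points of $\Pi$.

Consider $n$ round-robin tournaments on players $1,\dots,d$, and reserve $y_i$ prizes for player $i$. There are $n\binom d2$ games and equally many prizes. Join each game to the prizes of its two players. If a set of games involves exactly the players in $I$, it has at most $n\binom{|I|}2\le y(I)$ elements and exactly $y(I)$ neighbors. Hall's theorem gives a perfect matching. Declare each game won by the owner of its prize. Then $y$ is the sum of the $n$ tournaments' vectors of win counts.

Let $z$ be one of these integer vectors. For any $\lambda\in\mathbb R^d$,
$$\langle\lambda,z\rangle\le\sum_{i<j}\max(\lambda_i,\lambda_j)=\langle\lambda,\pi\rangle,$$
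where $\pi$ is a Vote record that ranks the coordinates of $\lambda$ in increasing order. No hyperplane strictly separates $z$ from $\Pi$, so $z\in\Pi$. ∎

**Proof of Lemma 14.** We have $|Q_0|=b(0)=1$, so let $n\ge1$. Let $H$ be the set of integer vectors with coordinate sum $n\binom d2$. Call two vectors of $H$ *equivalent* if their difference is congruent modulo $nd$ to an integer multiple of $n\mathbf 1$.

The first $d-1$ coordinates in $H$ are free, so $H$ realizes at least $(nd)^{d-1}$ residue vectors modulo $nd$. Each equivalence class realizes at most $d$. There are therefore at least $(nd)^{d-1}/d\ge b(n)/d$ classes, and it suffices to show that each meets $Q_n$.

Choose $y$ of least Euclidean norm in its class. For $I\subseteq[d]$ of size $m$, with indicator vector $\mathbf 1_I$, put $v=n(d\mathbf 1_I-m\mathbf 1)$. Its coordinates sum to zero, and $y+v$ is equivalent to $y$. Hence
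$$
\begin{aligned}
0\le\|y+v\|_2^2-\|y\|_2^2&=2nd\,y(I)-n^2dm(d-1)+n^2dm(d-m)\\
&=2nd\Big(y(I)-n\tbinom m2\Big).
\end{aligned}
$$
This holds for every $I$, so $y\in Q_n$. ∎

**Proof of Lemma 15.** The polynomial $(n+1)b(n)$ is a product of $d$ factors $\alpha n+1$ with $\alpha\ge0$. Starting from $1=\binom n0$, multiply in one factor at a time using
$$(\alpha n+1)\binom nj=(\alpha j+1)\binom nj+\alpha(j+1)\binom n{j+1}.$$
In time $O(d^2)$, this gives coefficients $c_j\ge0$ with $(n+1)b(n)=\sum_{j=0}^dc_j\binom nj$.

Draw $j$ in proportion to $c_j\theta^j$, draw $(n,V)$ using Lemma 5, and return $n$. This takes time $O(d)$. The probability of $n$ is proportional to $\sum_jc_j\binom njq^n=(n+1)b(n)q^n$. ∎

## 12. Proofs From Section 7

**Proof of Theorem 16.** Let $Z$ be ripple noise, and let $Z'$ have a mass function $f$ satisfying (1). Let $f_n$ be the average of $f$ over $L_n$. As in JKWY, averaging (1) over the NMP pair gives $f_n\ge qf_{n-1}$. The ratio
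$$\rho(n)=\frac{\mathbb P[g(Z')=n]}{\mathbb P[g(Z)=n]}$$
is a positive constant times $q^{-n}f_n$, so it is nondecreasing.

Put $m=\mathbb E[g(Z)]<\infty$. For every $n\in\mathbb N$ we have $(n-m)\rho(n)\ge(n-m)\rho(\lfloor m\rfloor)$. Therefore
$$\mathbb E[g(Z')]-m=\mathbb E\big[(g(Z)-m)\,\rho(g(Z))\big]\ge\rho(\lfloor m\rfloor)\,\mathbb E[g(Z)-m]=0.\qquad∎$$

**Proof of Corollary 17.** Here $S=\{0,\pm e_1,\dots,\pm e_d\}$ and $g=\|\cdot\|_1$, so each coordinate of ripple noise is one-dimensional ripple noise. In dimension one, NMP is witnessed by $(u,v)=(\sigma(n-1),\sigma n)$ for a uniform sign $\sigma$.

Let $Z'$ be any $\varepsilon$-DP noise on $\mathbb Z^d$, with mass function $f$. Summing $f(x\pm e_i)\ge qf(x)$ over all coordinates except the $i$th shows that $Z'_i$ satisfies (1) in dimension one. Theorem 16 gives $\mathbb E|Z'_i|\ge\mathbb E|Z_i|$, and summing over $i$ finishes the proof. ∎
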